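# A Short Proof of Near Equality of an Almost Convex Function and Its Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mastroeni proved that a proper almost convex function on $\mathbb{R}^m$ is nearly equal to its closure, its convex hull and its closed convex hull. They also proved this for the domains, and for the lower level sets at heights strictly above the infimum. We give a short, self-contained proof of their full statement. The line segment principle, applied to a single convex epigraph, yields one inequality, and the assertions on epigraphs, domains and level sets all follow from it by the same elementary lemma. The proof uses no calculus of relative interiors and no theorem on the closures or relative interiors of domains or level sets of convex functions.

*Keywords:* Near equality, almost convex function, nearly convex set, lower level set, line segment principle.

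*Mathematics Subject Classification:* 26B25, 52A20.

## 1. Introduction

Many arguments in convex analysis and optimization depend on a set only through its closure and its relative interior. They therefore extend to nearly convex sets, which lie between a convex set and its closure, and to almost convex functions, whose epigraphs are such sets.

Nearly convex sets go back to Minty's work on monotone operators [7]; see also [11, Theorem 12.41]. Almost convex functions were studied, with a view to duality, by Frenk and Kassay [5], by Boţ, Grad and Wanka [3], and by Boţ, Kassay and Wanka [4]. Bauschke, Moffat and Wang [2] called two sets nearly equal when they have the same closure and the same relative interior. In 2019, Li and Mastroeni [6] carried this relation over to functions. Their main result [6, Proposition 4.6], which is Theorem 4.1 below, compares a proper almost convex function with its three hulls.

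The proof in [6] combines the squeeze theorem of [2] with the following results from Rockafellar's book [10]:

- the identities $\operatorname{ri}(\operatorname{cl}C)=\operatorname{ri}C$ and $\operatorname{cl}(\operatorname{ri}C)=\operatorname{cl}C$ for convex $C$ (Theorem 6.3);
- the rules for relative interiors of intersections and linear images (Theorems 6.5 and 6.6);
- the convex case of the assertions on domains and level sets (Corollary 7.4.1 and Theorem 7.6).

The shortest alternative that we can assemble from the literature compares the epigraphs by [2, Lemma 2.7], and then cuts them with half-spaces and projects, using the calculus of Moffat, Moursi and Wang [8, Corollaries 4.8 and 4.9]. That calculus is itself derived from [10, Theorems 6.3, 6.6 and 6.7]. It also underlies the later treatments of the domain by Nam, Thieu and Yen [9, Proposition 3.4] and by Thieu and Yen [12, Lemma 3.4].

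In this paper we show that none of these rules is needed, and neither is the convex case. The reason is the following observation, which involves no convexity:

$$tA\subseteq B\subseteq A\ \text{ for all } t\in[0,1)\quad\Longrightarrow\quad A \text{ and } B \text{ are nearly equal.}$$

With a suitable origin, the line segment principle gives these inclusions for the epigraphs. Unlike an equality of relative interiors, they pass directly to domains and level sets. The line segment principle and the existence of a relative interior point are thus the only classical theorems required. Both earlier routes also depend on them, and we include their proofs.

The ingredients have known sources. The observation is proved by prolonging a segment, as in the proof of [10, Theorem 6.3]. For $A=\operatorname{cl}B$, its hypothesis says that $B$ is strongly star-shaped, as in [1]. Half-open segments in nearly convex sets appear in [8, Theorem 3.2] and [9, Proposition 3.1]. Inequalities like (4) below occur in the proofs of [10, Theorem 7.5], [9, Proposition 3.12] and [12, Lemma 3.2]. Our contribution is to separate the prolongation step from convexity and to apply it after passing to domains and level sets.

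Section 2 fixes notation and proves the two classical facts. Section 3 contains the definitions and the observation above. Section 4 proves the theorem, and closes with two remarks and an example.

## 2. Preliminaries on convex sets and functions

For $A\subseteq\mathbb{R}^n$, we write $\operatorname{cl}A$, $\operatorname{conv}A$ and $\operatorname{aff}A$ for the closure, convex hull and affine hull. The relative interior $\operatorname{ri}A$ is the interior of $A$ in $\operatorname{aff}A$. For $a,x\in\mathbb{R}^n$, let

$$[a,x):=\{(1-t)a+tx:0\le t<1\}.$$

We allow functions $g:\mathbb{R}^m\to[-\infty,+\infty]$, so that all hulls are defined from the outset. For $\alpha\in\mathbb{R}$, put

$$\operatorname{epi}g:=\{(x,r)\in\mathbb{R}^m\times\mathbb{R}:g(x)\le r\},\qquad \operatorname{dom}g:=\{x:g(x)<+\infty\},$$

$$\operatorname{lev}_{\le\alpha}g:=\{x:g(x)\le\alpha\},\qquad \operatorname{lev}_{<\alpha}g:=\{x:g(x)<\alpha\}.$$

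The function $g$ is *proper* if $\operatorname{dom}g\ne\emptyset$ and $g$ never equals $-\infty$. It is *convex* if $\operatorname{epi}g$ is convex, in which case its domain and level sets are convex. The three hulls of a function $f$ are given by

$$\operatorname{epi}(\operatorname{cl}f):=\operatorname{cl}(\operatorname{epi}f),\qquad (\operatorname{conv}f)(x):=\inf\{r:(x,r)\in\operatorname{conv}(\operatorname{epi}f)\},$$

and $\overline{\operatorname{conv}}f:=\operatorname{cl}(\operatorname{conv}f)$. If $h\le f$ and $\operatorname{epi}h$ is closed and convex, these definitions give at once

$$h\le g\le f\qquad\text{for } g\in\{\operatorname{cl}f,\ \operatorname{conv}f,\ \overline{\operatorname{conv}}f\}.\tag{1}$$

Part (ii) of the next lemma is the line segment principle.

**Lemma 2.1.** [10, Theorems 6.1 and 6.2] *Let $C\subseteq\mathbb{R}^n$ be nonempty and convex. Then:*

- (i) $\operatorname{ri}C\ne\emptyset$.
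- (ii) *$[p,z)\subseteq\operatorname{ri}C$ whenever $p\in\operatorname{ri}C$ and $z\in\operatorname{cl}C$.*

**Proof.** Let $L:=\operatorname{aff}C$. This set is closed, so it contains $\operatorname{cl}C$.

(i) Choose an affine basis of $L$ in $C$. The points whose barycentric coordinates are all positive form a nonempty open subset of $L$ contained in $C$.

(ii) Let $w:=(1-t)p+tz$ with $0\le t<1$. The continuous map $y\mapsto(w-ty)/(1-t)$ of $L$ into itself sends $z$ to $p$. Since $z\in\operatorname{cl}C$, it sends some $y\in C$ into $\operatorname{ri}C$. Hence $w$ lies in $(1-t)\operatorname{ri}C+ty$, which is open in $L$ and, by convexity, contained in $C$. $\square$

## 3. A basic result on near equality and near convexity

**Definition 3.1.** [2, 6] Let $A,B\subseteq\mathbb{R}^n$, and let $f,g$ be functions on $\mathbb{R}^m$.

- (a) $A$ and $B$ are *nearly equal*, written $A\approx B$, if $\operatorname{cl}A=\operatorname{cl}B$ and $\operatorname{ri}A=\operatorname{ri}B$.
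- (b) $B$ is *nearly convex* if $D\subseteq B\subseteq\operatorname{cl}D$ for some convex set $D$.
- (c) $f$ and $g$ are *nearly equal*, written $f\approx g$, if $\operatorname{epi}f\approx\operatorname{epi}g$.
- (d) $f$ is *almost convex* if $\operatorname{epi}f$ is nearly convex.

Near equality is plainly an equivalence relation. Every near equality in Theorem 4.1 will come from the following criterion.

**Lemma 3.2.** *Let $B\subseteq A\subseteq\mathbb{R}^n$ and $a\in A$. Suppose that $[a,x)\subseteq B$ for every $x\in A$. Then $B\approx A$. If in addition $A$ is convex, then $B$ is nearly convex.*

**Proof.** After a translation we may take $a=0$, so that

$$tA\subseteq B\subseteq A\qquad(0\le t<1).$$

Letting $t\uparrow1$ gives $\operatorname{cl}B=\operatorname{cl}A$. Since affine sets are closed, $A$ and $B$ have the same affine hull $L$, which is a linear subspace because $0\in A$. In particular, $\operatorname{ri}B\subseteq\operatorname{ri}A$.

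Conversely, let $x\in\operatorname{ri}A$. Then $x/t\in\operatorname{ri}A$ for some $t\in(0,1)$ close to $1$. Thus $x$ lies in $t\operatorname{ri}A$, which is open in $L$ and contained in $B$. Hence $x\in\operatorname{ri}B$.

If $A$ is convex, the sets $tA$ with $0\le t<1$ are convex and increase with $t$. Their union $D$ is therefore convex, and $D\subseteq B\subseteq A\subseteq\operatorname{cl}D$. $\square$

## 4. Near equality of an almost convex function and its hulls

As in [6], the theorem is stated with a convex function $\mathbf f$ such that

$$\operatorname{ri}(\operatorname{epi}\mathbf f)\subseteq\operatorname{epi}f\subseteq\operatorname{cl}(\operatorname{epi}\mathbf f).\tag{2}$$

Every proper almost convex $f$ admits one, namely $\mathbf f=\operatorname{cl}f$. Indeed, if $D\subseteq\operatorname{epi}f\subseteq\operatorname{cl}D$ with $D$ convex, then $\operatorname{epi}(\operatorname{cl}f)=\operatorname{cl}D$ is convex. Lemmas 2.1 and 3.2 give $D\approx\operatorname{cl}D$, so $\operatorname{ri}(\operatorname{cl}D)\subseteq D\subseteq\operatorname{epi}f$.

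The six assertions below are numbered as in [6].

**Theorem 4.1.** [6, Proposition 4.6] *Let $f$ be a proper almost convex function on $\mathbb{R}^m$, let $\mathbf f$ be any convex function satisfying (2), and put*

$$\mathcal G:=\{f,\ \operatorname{cl}f,\ \operatorname{conv}f,\ \overline{\operatorname{conv}}f,\ \mathbf f\}.$$

- (i) *Any two functions in $\mathcal G$ are nearly equal.*
- (ii) *$\operatorname{cl}f=\overline{\operatorname{conv}}f=\operatorname{cl}\mathbf f$, and this function is convex.*
- (iii) *The sets $\operatorname{dom}g$ with $g\in\mathcal G$ are nearly convex, and any two of them are nearly equal.*
- (iv) *The functions $\operatorname{cl}f$, $\overline{\operatorname{conv}}f$ and $\operatorname{cl}\mathbf f$ have the same domain.*
- (v) *For each real $\alpha>\inf f$, the ten sets $\operatorname{lev}_{\le\alpha}g$ and $\operatorname{lev}_{<\alpha}g$ with $g\in\mathcal G$ are nearly convex, and any two of them are nearly equal.*
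- (vi) *For each $\alpha\in\mathbb{R}$, the functions $\operatorname{cl}f$, $\overline{\operatorname{conv}}f$ and $\operatorname{cl}\mathbf f$ have the same set $\operatorname{lev}_{\le\alpha}$ and the same set $\operatorname{lev}_{<\alpha}$.*

**Proof.** Put $C:=\operatorname{epi}\mathbf f$ and $h:=\operatorname{cl}\mathbf f$. Then $\operatorname{epi}h=\operatorname{cl}C$ is closed and convex. It contains $\operatorname{epi}f\neq\emptyset$, so $C\ne\emptyset$, and $\operatorname{ri}C\ne\emptyset$ by Lemma 2.1(i).

Fix $g\in\mathcal G$. By transitivity, it suffices to compare $g$ with $h$. We have

$$\operatorname{ri}C\subseteq\operatorname{epi}g\subseteq\operatorname{epi}h.\tag{3}$$

This is trivial for $g=\mathbf f$, it is (2) for $g=f$, and it then follows from (1) for the three hulls. By (3) and Lemma 2.1(ii), $h\le g$ and

$$g\big((1-t)a+tx\big)\le(1-t)\rho+tr\qquad\text{for } (a,\rho)\in\operatorname{ri}C,\ \ (x,r)\in\operatorname{epi}h,\ \ 0\le t<1.\tag{4}$$

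(i) Take $p\in\operatorname{ri}C$. Inequality (4) says that $[p,z)\subseteq\operatorname{epi}g$ for every $z\in\operatorname{epi}h$. Lemma 3.2 gives $g\approx h$.

(ii), (iv) and (vi) Since $\operatorname{epi}h$ is closed, $g\approx h$ implies $\operatorname{cl}g=h$. Taking $g=f$ and $g=\operatorname{conv}f$ proves (ii). Equal functions have equal domains and level sets, which proves (iv) and (vi).

(iii) Take $(a,\rho)\in\operatorname{ri}C$, so that $a\in\operatorname{dom}h$. For $x\in\operatorname{dom}h$, inequality (4) with any real $r\ge h(x)$ shows that

$$[a,x)\subseteq\operatorname{dom}g\subseteq\operatorname{dom}h.$$

By Lemma 3.2, applied to the convex set $A=\operatorname{dom}h$, the set $\operatorname{dom}g$ is nearly convex and nearly equal to $\operatorname{dom}h$.

(v) Since $\alpha>\inf f$, some $z\in\operatorname{epi}f\subseteq\operatorname{cl}C$ has last coordinate less than $\alpha$. Moving $z$ slightly towards a point of $\operatorname{ri}C$ gives, by Lemma 2.1(ii), a point $(a,\rho)\in\operatorname{ri}C$ with $\rho<\alpha$. In particular, $a\in\operatorname{lev}_{\le\alpha}h$.

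For $x\in\operatorname{lev}_{\le\alpha}h$, use (4) with $r=\alpha$. Its right-hand side is less than $\alpha$, so

$$[a,x)\subseteq\operatorname{lev}_{<\alpha}g\subseteq\operatorname{lev}_{\le\alpha}g\subseteq\operatorname{lev}_{\le\alpha}h.$$

By Lemma 3.2, applied to the convex set $A=\operatorname{lev}_{\le\alpha}h$, both level sets of $g$ are nearly convex and nearly equal to $\operatorname{lev}_{\le\alpha}h$. $\square$

**Remark 4.2.** All functions in the theorem take their values in $\mathbb{R}\cup\{+\infty\}$, in agreement with the convention of [6]. Since they majorize $h$, it is enough to check this for $h$. If $h(x)=-\infty$, then (4) with $g=f$, $t=\tfrac12$ and $r\to-\infty$ gives $f((a+x)/2)=-\infty$, contrary to properness. This is the argument of [12, Lemma 3.2].

**Remark 4.3.** The proof uses finite dimension only in Lemma 2.1(i) and in the closedness of affine hulls. In a real normed space, let $\operatorname{ri}$ denote the interior relative to the closed affine hull. Lemmas 2.1(ii) and 3.2 then hold with the same proofs, with $L$ the closed affine hull. Consequently, assertions (i)–(vi) hold there for every proper $f$ and convex $\mathbf f$ satisfying (2), provided that $\operatorname{ri}(\operatorname{epi}\mathbf f)\ne\emptyset$.

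The following variant of [6, Examples 4.3 and 6.5] illustrates (v) and shows why the restriction $\alpha>\inf f$ is needed.

**Example 4.4.** Define $f$ on $\mathbb{R}^2$ by

$$f(x):=\begin{cases}x_1,&\text{if } x_1>0,\\ 0,&\text{if } x_1=0 \text{ and } x_2\in\mathbb{Q},\\ +\infty,&\text{otherwise.}\end{cases}$$

Its epigraph lies between the convex set $\{(x,r):0<x_1<r\}$ and the closure of that set, so $f$ is almost convex. The function $\operatorname{cl}f$ equals $x_1$ for $x_1\ge0$ and $+\infty$ elsewhere. For $\alpha>0=\inf f$, the set

$$\operatorname{lev}_{\le\alpha}f=\big((0,\alpha]\times\mathbb{R}\big)\cup\big(\{0\}\times\mathbb{Q}\big)$$

is not convex, but it is nearly equal to $\operatorname{lev}_{\le\alpha}(\operatorname{cl}f)=[0,\alpha]\times\mathbb{R}$. At $\alpha=0$, the set $\operatorname{lev}_{\le0}f=\{0\}\times\mathbb{Q}$ is neither nearly convex nor nearly equal to $\operatorname{lev}_{\le0}(\operatorname{cl}f)=\{0\}\times\mathbb{R}$.

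## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

[1] O. Anza Hafsa, J.-P. Mandallena: Radial representation of lower semicontinuous envelope, arXiv:1211.6504 (2012).

[2] H. H. Bauschke, S. M. Moffat, X. Wang: Near equality, near convexity, sums of maximally monotone operators, and averages of firmly nonexpansive mappings, *Math. Program.* 139 (2013) 55–70; arXiv:1105.0029.

[3] R. I. Boţ, S.-M. Grad, G. Wanka: Almost convex functions: conjugacy and duality, in: *Generalized Convexity and Related Topics*, I. Konnov, D. T. Luc, A. Rubinov (eds.), Springer, Berlin (2007) 101–114.

[4] R. I. Boţ, G. Kassay, G. Wanka: Duality for almost convex optimization problems via the perturbation approach, *J. Global Optim.* 42 (2008) 385–399.

[5] J. B. G. Frenk, G. Kassay: Lagrangian duality and cone convexlike functions, *J. Optim. Theory Appl.* 134 (2007) 207–222.

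[6] J. Li, G. Mastroeni: Near equality and almost convexity of functions with applications to optimization and error bounds, *J. Convex Analysis* 26 (2019) 785–822.

[7] G. J. Minty: On the maximal domain of a "monotone" function, *Michigan Math. J.* 8 (1961) 135–137.

[8] S. M. Moffat, W. M. Moursi, X. Wang: Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions, *Math. Program.* 160 (2016) 193–223; arXiv:1507.07145.

[9] N. M. Nam, N. N. Thieu, N. D. Yen: Near convexity and generalized differentiation, arXiv:2302.08986 (2023).

[10] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[11] R. T. Rockafellar, R. J.-B. Wets: *Variational Analysis*, Springer, Berlin (1998).

[12] N. N. Thieu, N. D. Yen: Optimization problems with nearly convex objective functions and nearly convex constraint sets, arXiv:2602.09560 (2026).
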